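\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\uD}{\underline{D}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Budget-Constrained Bandits with Finite-Mean Costs:\\ Exact Regret and the Price of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits in which every pull has a random cost and a random reward, and play stops when the total cost exceeds a budget $B$. Costs and rewards may be dependent, signed and heavy-tailed. Cayci, Eryilmaz and Srikant (2020) obtained $O(\log B)$ regret under moments of order $2+\gamma$, with a coefficient that is optimal up to a constant factor for Gaussian arms. We find the exact coefficient, for heavy-tailed, bounded and Gaussian models, and the exact moment requirement on the costs. If the best arm is unique, nonnegative costs need only have finite means, and the learner needs no bound on them. If several arms may tie, logarithmic regret is achievable when $\E[X^2/\log(e+X)]<\infty$, and no moment condition of smaller order suffices, even with constant rewards. Regret is always measured against the optimal dynamic policy.
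\end{abstract}

\section{Introduction}

In many allocation problems the scarce resource is time, energy or money, and each decision uses a random amount of it. A scheduler, for example, learns the duration of a job only by running it, and durations often have heavy tails. The budget-constrained bandit models this situation. The learner pulls arms until their accumulated cost passes a budget $B$, and is compared with the best policy that knows all distributions.

Cayci et al.\ (2020a) analyzed this model for dependent, signed and heavy-tailed cost-reward pairs. Their main theorem assumes known covariance matrices and cost moments of order $2+\gamma$. It bounds the regret by a constant multiple of $\sum_k(\sigma_k^2/d_k)\log B$, where $d_k$ is the loss per pull of arm $k$ and $\sigma_k^2$ is a variance parameter. Two questions remain. What is the true coefficient of $\log B$? How many moments of the cost does logarithmic regret require?

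This paper answers both. The second answer depends on whether the best arm is unique, and it is governed by the amount by which the last pull overshoots the budget.

\subsection{Main Contributions}
\begin{enumerate}
\item \textbf{Finite-mean costs:} If the best arm is unique, the regret of every policy is asymptotically equivalent, up to an additive constant, to its weighted number of suboptimal pulls (Proposition~\ref{prop:dec}). This needs only first moments. It leads to logarithmic regret with no assumption on the upper tail of the costs beyond integrability.
\item \textbf{The exact coefficient:} We give an algorithm and a lower bound whose leading terms agree (Theorem~\ref{thm:exact}). For known covariances the coefficient is at most $\sum_k(2\sigma_k^2/d_k+d_k/3)$, with no moment beyond the second. In the Gaussian setting of Cayci et al.\ (2020a) it equals $2\sum_k\sigma_k^2/d_k$. Their lower bound has factor $1$ in place of $2$, and their upper bound has a factor above $22$.
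\item \textbf{A sharp threshold for ties:} A bound on $\E\varphi(X)$ permits logarithmic regret on all instances if and only if $\varphi(x)$ is at least of order $x^2/\log x$. With moments of order $1+\gamma<2$, the regret is $o(B^{1-\gamma})$, and no smaller rate holds on all instances (Section~\ref{sec:ties}).
\end{enumerate}

\subsection{Related Work}
For bounded random costs, logarithmic regret was proved by Ding et al.\ (2013), Xia et al.\ (2015) and Heyden et al.\ (2023), among others. Watanabe et al.\ (2017) attained the optimal coefficient for Bernoulli costs and rewards. For unbounded costs, the closest work we know is Cayci et al.\ (2020a) and its variant with restarts (Cayci et al., 2020b). The former controls the overshoot by a theorem of Lalley and Lorden (1986), which assumes $2+\gamma$ moments. The planning problem with known distributions is related to the renewal decision problem of Derman et al.\ (1978).

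With unit costs, the optimal coefficient is that of Lai and Robbins (1985) and Burnetas and Katehakis (1996). It has been attained for rewards bounded on one side (Honda and Takemura, 2015), under raw and centered moment bounds (Agrawal et al., 2021; Baudry et al., 2023), and for more general families (Panda and Agrawal, 2026). Our algorithm follows the $\KL_{\inf}$-UCB principle used by Agrawal et al.\ (2021). Its confidence sets combine the Donsker--Varadhan formula with a compactness argument. These tools also underlie recent work on sequential tests (Ram and Ramdas, 2026; Degenne and Serr\'e, 2026), and we do not claim them as new. Overshoot and the difficulty caused by ties do not arise with unit costs.

\section{System Setup}
There are $K$ arms. The $s$-th pull of arm $k$ reveals a cost-reward pair $Z_{s,k}=(X_{s,k},R_{s,k})$ with law $\nu_k$ on $\R^2$, and all these pairs are independent. For a law $Q$, let $\mu(Q)$ be the mean cost, $\rho(Q)$ the mean reward and $r(Q)=\rho(Q)/\mu(Q)$ the reward rate. Write $\mu_k,\rho_k,r_k$ for their values at $\nu_k$, and put
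\[
r^*=\max_k r_k,\qquad \Delta_k=r^*-r_k,\qquad d_k=\mu_k\Delta_k=r^*\mu_k-\rho_k .
\]
Arm $k$ is \emph{optimal} if $\Delta_k=0$. Every instance in this paper satisfies the following condition.

\begin{assumption}\label{ass}
All costs and rewards are integrable, $\mu_k>0$ for all $k$, and $r^*>0$.
\end{assumption}

An admissible policy $\pi$ selects the arm $I_n$ at epoch $n$ using past observations, independent randomness and possibly $B$. Let $(X_n,R_n)$ be the pair observed at epoch $n$, and let $T_k(n)$ count the pulls of arm $k$ up to that epoch. Define
\[
S_n=\sum_{i=1}^nX_i,\qquad N=\inf\{n:S_n>B\},\qquad V_\pi(B)=\E\sum_{n=1}^NR_n .
\]
As in Cayci et al.\ (2020a), the last reward is collected, and the regret is
\[
\Reg_\pi(B)=\OPT(B)-V_\pi(B),\qquad \OPT(B)=\sup_{\pi'}V_{\pi'}(B).
\]
The supremum is over all admissible policies for the given instance. For the analysis, policies keep pulling after epoch $N$. Constants may depend on the instance, but not on $B$. We write $x^\pm=\max\{\pm x,0\}$.

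\section{Approximations of the Oracle}
The usual approach replaces $\OPT(B)$ by $r^*B$. When the costs have infinite variance, the error in doing so can be polynomial in $B$. We instead compare with the renewal function of the best arm, which includes the overshoot that the learner and the oracle both collect. A growing error term remains only if the oracle can choose among optimal arms with different cost laws.

\begin{definition}[Tie Term]
Let $H(B)=0$ if all optimal arms have the same cost law. Otherwise let
\[
H(B)=\sum_{k:\Delta_k=0}\E\big[X_{1,k}^+\min\{X_{1,k}^+,B\}\big].
\]
The instance is \emph{tame} if $H(B)=o(\log B)$ as $B\to\infty$.
\end{definition}

\begin{proposition}[Regret Decomposition]\label{prop:dec}
Let $G_\pi(B)=\sum_kd_k\E[T_k(N)]$. Under Assumption~\ref{ass}, there is a constant $C$, and for each $\epsilon\in(0,1]$ a constant $C_\epsilon$, such that
\[
|\Reg_\pi(B)-G_\pi(B)|\le \epsilon\,G_\pi(B)+C\,H(B)+C_\epsilon
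\]
for all admissible $\pi$ and all $B>0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

In particular, always pulling a unique best arm has $O(1)$ regret under first moments alone.

\begin{remark}[Size of the tie term]\label{rem:tame}
An instance is tame in each of the following cases:
\begin{itemize}
\item the optimal arm is unique;
\item every optimal arm satisfies $\E[(X^+)^2/\log(e+X^+)]<\infty$.
\end{itemize}
For the second case, note that $x/\log(e+x)$ increases on $[0,\infty)$. Hence $x\min\{x,B\}/\log(e+B)\le x^2/\log(e+x)$, and dominated convergence applies. Similarly, $x\min\{x,B\}/B^{1-\gamma}\le x^{1+\gamma}$ for $\gamma\in[0,1)$. So cost moments of order $1+\gamma$ give $H(B)=o(B^{1-\gamma})$.
\end{remark}

\section{An Algorithm for General Families}
The learner knows, for each $k$, a family $\cP_k$ that contains $\nu_k$. Members of $\cP_k$ have integrable coordinates and positive mean cost.

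\subsection{Preliminaries: Families and Divergences}
We consider four families. Each consists of all such laws with the stated property.
\begin{itemize}
\item[(F1)] \textbf{Unrestricted upper cost tail:} $\E\psi(X^-)\le M_X$ and $\E\psi(|R|)\le M_R$. Here $M_X\ge0$, $M_R>0$, and $\psi$ is continuous and strictly increasing, with $\psi(0)=0$ and $\psi(x)/x\to\infty$.
\item[(F2)] \textbf{Bounded:} $(X,R)\in[0,M_X]\times[0,M_R]$, where $M_X,M_R>0$.
\item[(F3)] \textbf{Known covariance:} $(X,R)$ has a given covariance matrix $\Sigma_k$.
\item[(F4)] \textbf{Gaussian:} $(X,R)$ is Gaussian with a given covariance matrix $\Sigma_k$.
\end{itemize}
With $M_X=0$, family (F1) allows every nonnegative cost with finite positive mean. Unless stated otherwise, $\Sigma_k$ is positive definite.

For a suboptimal arm $k$, define
\[
D_k=\inf\{\KL(\nu_k\|Q):Q\in\cP_k,\ r(Q)>r^*\},
\]
with $\inf\emptyset=\infty$. We also need a closed version of this quantity. Let $\mathbb S=\R^2\cup\{\infty\}$ be the one-point compactification. The laws on $\mathbb S$ form a compact metrizable space under weak convergence. Taking closures in that space, put
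\[
\cL_k=\bigcap_{m\ge1}\overline{\{Q\in\cP_k:r(Q)>r^*-1/m\}},\qquad
\uD_k=\inf_{Q\in\cL_k}\KL(\nu_k\|Q)\le D_k .
\]

\begin{proposition}[Regularity]\label{prop:reg}
For each of (F1)--(F4), we have $\uD_k=D_k>0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\subsection{Algorithm {\tt UCB-DV}}
Fix a sequence $f_1,f_2,\dots$ that is dense, in the uniform norm, in the compactly supported continuous functions on $\R^2$. For example, enumerate those that are piecewise bilinear with rational values on a dyadic grid. Let $\beta_n=\log\big(n\log^2(n+2)\big)$. Let $\mathcal C_k(s,n)$ be the set of $Q\in\cP_k$ such that
\begin{equation}\label{eq:conf}
\sum_{i=1}^sf_j(Z_{i,k})-s\log\int e^{f_j}dQ<\beta_n+\log\big(j(j+1)\big)\qquad\text{for }j=1,\dots,s.
\end{equation}
At epoch $n$, {\tt UCB-DV} pulls
\[
I_n\in\arg\max_k\ \sup\{r(Q):Q\in\mathcal C_k(T_k(n-1),n)\}.
\]
Here $\sup\emptyset=-\infty$, and equal indices are resolved by the smallest label. The index is lower semicontinuous in the data, hence measurable. The algorithm uses neither $B$ nor a lower bound on the mean costs.

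\begin{theorem}[Regret Upper Bound for {\tt UCB-DV}]\label{thm:ub}
Let the families be arbitrary, and suppose that $\uD_k>0$ for every suboptimal arm. For every $\epsilon>0$,
\[
\Reg_{\tt DV}(B)\le\Big(\epsilon+\sum_{k:\Delta_k>0}\frac{d_k}{\uD_k}\Big)\log B+C\,H(B)+O(1).
\]
\end{theorem}
\begin{proof}
We bound $T_k(n)$ for all $n$ simultaneously, with an integrable remainder, and then set $n=N$. No tail bound on $N$ is needed. The details are in Appendix~\ref{app:ub}.
\end{proof}

When variances are finite, let $\sigma_k^2=\Var(R_{1,k}-r^*X_{1,k})$. This equals the parameter of the same name in Cayci et al.\ (2020a).

\begin{corollary}[Known Second-Order Moments]\label{cor:var}
On every instance of (F3), including those with ties or singular $\Sigma_k$,
\[
\limsup_{B\to\infty}\frac{\Reg_{\tt DV}(B)}{\log B}\le\sum_{k:\Delta_k>0}\Big(\frac{2\sigma_k^2}{d_k}+\frac{d_k}{3}\Big).
\]
\end{corollary}
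\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{remark}[Comparison with {\tt UCB-M1}]\leavevmode
\begin{itemize}
\item Under $2+\gamma$ moments, Lemma 3 of Cayci et al.\ (2020a) gives their algorithm {\tt UCB-M1} a coefficient above $968\,\sigma_k^2/d_k$ for arm $k$.
\item Some term besides a universal multiple of $\sigma_k^2/d_k$ is necessary in (F3). Let $z_k=(\mu_k,\rho_k)$, $v=(0,3d_k)$ and $\theta=\min\{1/2,\,1/(v^\top\Sigma_k^{-1}v)\}$. The law $\theta\nu_k+(1-\theta)\mathcal N(z_k+v,\Sigma_k-\theta vv^\top)$ has covariance $\Sigma_k$ and rate above $r^*$, so $D_k\le\log(1/\theta)$. If $\Sigma_k$ is scaled by $t\downarrow0$, then $\sigma_k^2/d_k$ is of order $t$. The optimal coefficient $d_k/D_k$ of Theorem~\ref{thm:exact} is at least of order $1/\log(1/t)$.
\item Our gain is statistical. Each constraint in \eqref{eq:conf} is equivalent to a linear inequality in $Q$, but we make no claim about running time. The $O(1)$ term is also not explicit.
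\end{itemize}
\end{remark}

\section{Regret Lower Bound for Admissible Policies}
Call a policy \emph{consistent} if its regret is $o(B^\alpha)$ for every $\alpha>0$ on every instance in $\cP_1\times\dots\times\cP_K$ with a unique optimal arm. The next result doubles the lower bound in Theorem 3 of Cayci et al.\ (2020a) and weakens its moment assumptions.

\begin{theorem}[Regret Lower Bound]\label{thm:lb}
For arbitrary families, every consistent policy satisfies, on every tame instance,
\[
\liminf_{B\to\infty}\frac{\Reg_\pi(B)}{\log B}\ge\sum_{k:\Delta_k>0}\frac{d_k}{D_k}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lb}.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}[Exact Optimal Regret]\label{thm:exact}
Let each $\cP_k$ be one of (F1)--(F4). On every tame instance, and in particular whenever the optimal arm is unique,
\[
\lim_{B\to\infty}\frac{\Reg_{\tt DV}(B)}{\log B}=\sum_{k:\Delta_k>0}\frac{\mu_k\Delta_k}{D_k}<\infty .
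\]
No consistent policy has a smaller lower limit, even if it knows $B$. All instances drawn from (F2)--(F4) are tame.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:ub} and Proposition~\ref{prop:reg} give the upper bound and show that {\tt UCB-DV} is consistent. Theorem~\ref{thm:lb} gives the lower bound, and Remark~\ref{rem:tame} gives the last statement.
\end{proof}

\begin{corollary}[Jointly Gaussian Cost and Reward]
In (F4), let $\omega_k=\Cov(X_{1,k},R_{1,k})/\Var(X_{1,k})$. Suppose that $\omega_k\le r_k$ for all $k$, as Cayci et al.\ (2020a) do. Then the optimal coefficient is $\sum_{k:\Delta_k>0}2\sigma_k^2/d_k$.
\end{corollary}
\begin{proof}
Let $w=(-r^*,1)$ and $z_k=(\mu_k,\rho_k)$. On the half-plane $w^\top z\ge0$, the divergence $\frac12(z-z_k)^\top\Sigma_k^{-1}(z-z_k)$ has minimum $d_k^2/(2\sigma_k^2)$, attained at $z_k+d_k\Sigma_kw/\sigma_k^2$. The cost coordinate of this point is
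\[
\mu_k\big[1-\Delta_k(r^*-\omega_k)\Var(X_{1,k})/\sigma_k^2\big].
\]
It is positive, because $0<\Delta_k\le r^*-\omega_k$ and $\sigma_k^2>(r^*-\omega_k)^2\Var(X_{1,k})$. The minimizer is therefore a limit of means that are feasible for $D_k$, so $D_k=d_k^2/(2\sigma_k^2)$.
\end{proof}

\section{Regret Lower Bound for Tied Arms}\label{sec:ties}
Two arms with the same rate can earn different totals because of costs of order $B$. These costs may be too rare to be seen before the game ends. The oracle still knows which arm they favor, and the learner does not.

\begin{theorem}[Regret Lower Bound under Ties]\label{thm:ties}
Let $\varphi,g:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(x)\ge x$, $g(x)\to\infty$ and
\[
\liminf_{x\to\infty}\,g(x)\varphi(x)/x^2=0 .
\]
Fix $M>\varphi(1)$ and any policy $\pi$. There is a two-armed instance with rewards equal to $1$, costs at least $1$, equal mean costs and $\E\varphi(X_{1,k})\le M$, on which
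\[
\limsup_{B\to\infty}\Reg_\pi(B)/g(B)=\infty .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ties}.
\end{proof}

\begin{corollary}[Moment Threshold]
Let $\varphi$ be nondecreasing with $\varphi(x)\ge x$, and let $M>\varphi(1)$. Consider the instances with rewards in $[0,1]$, costs at least $1$ and $\E\varphi(X_{1,k})\le M$.
\begin{enumerate}
\item Some policy has $O(\log B)$ regret on each of them if and only if $\liminf_{x\to\infty}\varphi(x)\log(x)/x^2>0$.
\item If $\varphi(x)=x^{1+\gamma}$ with $0\le\gamma<1$, then {\tt UCB-DV} has regret $o(B^{1-\gamma})$ on each of them. For any nondecreasing unbounded $g(B)=o(B^{1-\gamma})$, no policy has regret $O(g(B))$ on each of them.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, use (F1) with $\psi(x)=x^2$, $M_X=0$ and $M_R=1$. Then apply Theorem~\ref{thm:ub}, Proposition~\ref{prop:reg} and Remark~\ref{rem:tame}. For the lower bounds, apply Theorem~\ref{thm:ties}, with $g(x)=1+\log x$ in the first part.
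\end{proof}

\section{Conclusions}
We determined the optimal coefficient of $\log B$ for budget-constrained bandits in four models with dependent costs and rewards. When the best arm is unique, the upper tail of the costs only has to be integrable. When ties are allowed, the critical moment function is $x^2/\log x$. Efficient indices and explicit remainder terms are left open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
S.~Agrawal, S.~Juneja and W.~M.~Koolen (2021). Regret minimization in heavy-tailed bandits. \emph{COLT}.

S.~Asmussen (2003). \emph{Applied Probability and Queues}, 2nd edition. Springer.

D.~Baudry, K.~Suzuki and J.~Honda (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.

A.~N.~Burnetas and M.~N.~Katehakis (1996). Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics} 17(2).

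S.~Cayci, A.~Eryilmaz and R.~Srikant (2020a). Budget-constrained bandits over general cost and reward distributions. \emph{AISTATS}. arXiv:2003.00365.

S.~Cayci, A.~Eryilmaz and R.~Srikant (2020b). Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081.

R.~Degenne and G.~Serr\'e (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

C.~Derman, G.~J.~Lieberman and S.~M.~Ross (1978). A renewal decision problem. \emph{Management Science} 24(5).

W.~Ding, T.~Qin, X.-D.~Zhang and T.-Y.~Liu (2013). Multi-armed bandit with budget constraint and variable costs. \emph{AAAI}.

P.~Dupuis and R.~S.~Ellis (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

A.~Garivier, P.~M\'enard and G.~Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research} 44(2).

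M.~Heyden, V.~Arzamasov, E.~Fouch\'e and K.~B\"ohm (2023). Budgeted multi-armed bandits with asymmetric confidence intervals. arXiv:2306.07071.

J.~Honda and A.~Takemura (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{JMLR} 16.

T.~L.~Lai and H.~Robbins (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6(1).

S.~Lalley and G.~Lorden (1986). A control problem arising in the sequential design of experiments. \emph{Annals of Probability} 14(1).

T.~Nishiyama and I.~Sason (2020). On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. \emph{Entropy} 22(5).

S.~Panda and S.~Agrawal (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

A.~Ram and A.~Ramdas (2026). Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.

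R.~Watanabe, J.~Komiyama, A.~Nakamura and M.~Kudo (2017). KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs. \emph{IEICE Transactions on Fundamentals} E100-A(11).

Y.~Xia, H.~Li, T.~Qin, N.~Yu and T.-Y.~Liu (2015). Thompson sampling for budgeted multi-armed bandits. \emph{IJCAI}.
\par\endgroup

\appendix
\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}

\begin{lemma}\label{lem:walk}
There is a constant $A$ such that, for every policy:
\begin{enumerate}
\item $\E N\le A(1+B)$ for all $B\ge0$;
\item $\E\,\#\{n\ge0:S_n\in J\}\le A(1+|J|)$ for every bounded interval $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $c>0$ such that $m=\min_k\E[X_{1,k}\wedge c]>0$. Since $\sum_{i\le N\wedge n}(X_i\wedge c)\le B+c$, optional stopping gives $m\,\E[N\wedge n]\le B+c$. Letting $n\to\infty$ proves the first claim.

Let $\mu_*=\min_k\mu_k$. By the strong law, there is a $c'$ for which the event
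\[
\sum_{i\le s}X_{i,k}\ge \mu_*s/2-c'\qquad\text{for all }s\ge0\text{ and all }k
\]
has probability at least $1/2$. On this event, every policy has $S_n\ge\mu_*n/2-Kc'$. This exceeds $1$ for all $n\ge n_0$, where $n_0$ is a constant. After a finite stopping time, the unused samples are independent of the past and have their original law. So at each visit to an interval of length one, with conditional probability at least $1/2$, at most $n_0$ visits remain, counting the present one. The expected number of visits is therefore at most $2n_0$. Finally, cover $J$ by at most $1+|J|$ such intervals.
\end{proof}

Let $b_n=B-S_n$ be the remaining budget. For a Lipschitz function $\Phi:\R\to\R$, define
\[
\ell_k(b)=\Phi(b)-\E\Phi(b-X_{1,k})-\rho_k .
\]
Sum $\Phi(b_{n-1})-\Phi(b_n)-R_n$ over $n\le N$, and condition each term on the past and on $I_n$. The sum of absolute values is integrable, since $\E N<\infty$. We obtain
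\begin{equation}\label{eq:pot}
\Phi(B)-\E\Phi(b_N)-V_\pi(B)-G_\pi(B)=\E\sum_{n=1}^N\big(\ell_{I_n}(b_{n-1})-d_{I_n}\big).
\end{equation}
We use two choices of $\Phi$. For both, $\Phi$ is bounded on $(-\infty,0)$, each $\ell_k$ is bounded, and $\ell_k(b)\to d_k$ as $b\to\infty$.

Given these properties, choose $L$ such that $|\ell_k(b)-d_k|\le\epsilon d_k$ for all $b>L$ and all suboptimal $k$. By Lemma~\ref{lem:walk}, the expected number of epochs with $b_{n-1}\in[0,L]$ is at most $A(1+L)$. Hence suboptimal pulls contribute to the right side of \eqref{eq:pot} at most $\epsilon G_\pi(B)$ plus a constant depending on $\epsilon$, in absolute value. It remains to construct $\Phi$ and to handle the optimal pulls.

\paragraph{Case 1: all optimal arms have the same cost law.}
They then have the same mean reward. Let arm $1$ be optimal, and for $b\in\R$ put
\[
\tau(b)=\inf\Big\{s\ge0:\sum_{i\le s}X_{i,1}>b\Big\},\qquad U(b)=\E\tau(b).
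\]
The function $U$ is finite by Lemma~\ref{lem:walk}, and vanishes for $b<0$. The Markov property at time $1$ and at time $\tau(b)$ gives
\begin{equation}\label{eq:U}
U(b)=1+\E U(b-X_{1,1})\quad(b\ge0),\qquad 0\le U(b+x)-U(b)\le U(x)\quad(b\in\R,\ x\ge0).
\end{equation}
Let $U_+$ be the renewal function of the strict ascending ladder heights of this walk, counting the renewal at zero. By Wald's identity, the heights have mean $\mu_1U(0)$, and $U(b)=U(0)U_+(b)$ for $b\ge0$.

We use Blackwell's renewal theorem (see Asmussen, 2003). For positive increments with finite mean $m$, it states that $U_+(b+a)-U_+(b)\to a/m$ as $b\to\infty$. Here $a>0$ is arbitrary for a non-arithmetic law, and $a$ is the span for an arithmetic law. In either case there is an $a>0$ with
\[
U(b+a)-U(b)\to a/\mu_1 .
\]
Define $\Phi(b)=\frac{\rho_1}{a}\int_b^{b+a}U(v)\,dv$. The averaging removes any lattice oscillation. Indeed, for every real $x$,
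\[
\Phi(b)-\Phi(b-x)=\frac{\rho_1}{a}\int_{b-x}^{b}\big(U(v+a)-U(v)\big)dv\longrightarrow r^*x\qquad(b\to\infty).
\]
By \eqref{eq:U}, $\Phi$ is Lipschitz with constant $\rho_1U(a)/a$. Thus $\ell_k$ is bounded, and dominated convergence gives $\ell_k(b)\to r^*\mu_k-\rho_k=d_k$. Also, $0\le\Phi(b)\le\rho_1U(a)$ for $b<0$. Integrating the first identity in \eqref{eq:U} shows that $\ell_k(b)=0$ for optimal $k$ and $b\ge0$. So optimal pulls contribute nothing to \eqref{eq:pot}.

\paragraph{Case 2: the optimal cost laws are not all equal.}
Take $\Phi(b)=r^*b^+$. For $b\ge0$,
\[
\ell_k(b)=d_k-r^*e_k(b),\qquad e_k(b)=\E(X_{1,k}-b)^+ .
\]
The function $e_k$ decreases to zero, so the required properties hold. Split the epochs according to whether $b_{n-1}>B$ or $b_{n-1}\in[i,i+1)$ for an integer $0\le i\le B$. Lemma~\ref{lem:walk} gives
\[
\E\sum_{n=1}^Ne_k(b_{n-1})\le A(1+B)e_k(B)+2A\sum_{i=0}^{\lfloor B\rfloor}e_k(i)\le4A\sum_{i=0}^{\lfloor B\rfloor}e_k(i).
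\]
Moreover, $\sum_{i=0}^{\lfloor B\rfloor}(x-i)^+\le x^+(1+\min\{x^+,B\})$. So optimal pulls contribute at most a constant multiple of $1+H(B)$, in absolute value.

\paragraph{Conclusion.}
In both cases there are constants $C'$ and $C'_\epsilon$, independent of $\pi$ and $B$, with
\begin{equation}\label{eq:phi}
|\Phi(B)-V_\pi(B)-G_\pi(B)|\le\epsilon G_\pi(B)+C'H(B)+C'_\epsilon .
\end{equation}
Taking $\epsilon=1$ gives $V_\pi(B)\le\Phi(B)+C'H(B)+C'_1$ for every $\pi$. A policy that always pulls an optimal arm has $G_\pi=0$, and so earns at least $\Phi(B)-C'H(B)-C'_1$. Hence $|\OPT(B)-\Phi(B)|\le C'H(B)+C'_1$. Adding this to \eqref{eq:phi} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

\paragraph{Optimism.}
Let arm $1$ be optimal. Call epoch $n$ \emph{bad} if $\nu_1\notin\mathcal C_1(s,n)$ for some $s$. For $k=1$ and $Q=\nu_1$, the exponential of the left side of \eqref{eq:conf} is a nonnegative martingale in $s$ with mean one. Ville's maximal inequality and a union bound over $j$ show that epoch $n$ is bad with probability at most $e^{-\beta_n}$. These probabilities are summable, so the total number $J_0$ of bad epochs has finite mean. At every other epoch, the selected arm has index at least $r^*$.

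\paragraph{Finitely many test functions suffice.}
Fix a suboptimal arm $k$ and numbers $0<a<a'<\uD_k$. Set $f_j(\infty)=0$ and
\[
F_j(Q)=\int f_j\,d\nu_k-\log\int e^{f_j}dQ .
\]
The Donsker--Varadhan formula (Dupuis and Ellis, 1997) states that $\KL(\nu_k\|Q)$ is the supremum of $\int f\,d\nu_k-\log\int e^fdQ$ over continuous $f$ on $\mathbb S$. This expression is continuous in the uniform norm and does not change when a constant is added to $f$. The functions $f_j$ plus constants are dense in $C(\mathbb S)$. Hence $\KL(\nu_k\|Q)=\sup_jF_j(Q)$.

We claim that there is an integer $m$ such that
\begin{equation}\label{eq:finite}
\max_{j\le m}F_j(Q)>a'\qquad\text{for all }Q\in\cP_k\text{ with }r(Q)>r^*-1/m .
\end{equation}
Otherwise, choose a counterexample $Q_m$ for each $m$. A subsequence converges weakly on $\mathbb S$ to some $Q\in\cL_k$. Each $F_j$ is weakly continuous, so $F_j(Q)\le a'$ for all $j$. Then $\KL(\nu_k\|Q)\le a'<\uD_k$, a contradiction.

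\paragraph{Counting pulls.}
Let $J_k$ be the last $s$ such that, for some $j\le m$,
\[
\frac1s\sum_{i\le s}f_j(Z_{i,k})<\int f_j\,d\nu_k-(a'-a),
\]
with $J_k=0$ if there is none. The $f_j$ are bounded, so Hoeffding's inequality gives $\E J_k<\infty$.

Suppose that arm $k$ is pulled at an epoch $t\le n$ that is not bad, after $s>\max\{m,J_k\}$ earlier pulls. Then $\mathcal C_k(s,t)$ contains a law $Q$ with $r(Q)>r^*-1/m$. For the $j$ given by \eqref{eq:finite}, the left side of \eqref{eq:conf} is at least $as$. Hence $as\le\beta_n+\log(m(m+1))$. Each value of $s$ precedes at most one pull. So, simultaneously for all $n$,
\[
T_k(n)\le J_0+J_k+m+1+\frac{\beta_n+\log(m(m+1))}{a}.
\]
Set $n=N$. For any $\eta>0$, the difference $\beta_n-(1+\eta)\log n$ is bounded above. Jensen's inequality and Lemma~\ref{lem:walk} give $\E\log N\le\log(A(1+B))$. Therefore
\[
\E T_k(N)\le\frac{1+\eta}{a}\log B+O(1).
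\]
Proposition~\ref{prop:dec} gives $\Reg_{\tt DV}(B)\le(1+\eta)G_{\tt DV}(B)+CH(B)+C_\eta$. To finish, take $\eta$ small and, for each $k$, take $1/a$ close to $1/\uD_k$.\qed

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}
Take $Q\in\cL_k$, and laws $Q_m\in\cP_k$ that converge to $Q$ with $r(Q_m)>r^*-1/m$. The point mass $\delta_\infty$ has infinite divergence from $\nu_k$, so assume $Q\ne\delta_\infty$. We show that $Q$ is a law on $\R^2$ with finite means, and that
\begin{equation}\label{eq:two}
\rho(Q)\ge r^*\mu(Q),\qquad D_k\le\KL(\nu_k\|Q).
\end{equation}
The second inequality gives $D_k=\uD_k$. The first gives $\nu_k\notin\cL_k$. Since $\cL_k$ is compact and $\KL(\nu_k\|\cdot)$ is lower semicontinuous, it follows that $\uD_k>0$.

For the second inequality, it suffices to find, for each $t\in(0,1)$, a law $Q'=(1-t)Q+tP$ in $\cP_k$ with $r(Q')>r^*$. Indeed, $\KL(\nu_k\|Q')\le\KL(\nu_k\|Q)-\log(1-t)$, and we may let $t\downarrow0$.

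\paragraph{(F1).}
The variables $X^-$ and $R$ are uniformly integrable over the family. As $r^*>0$, the means $\mu(Q_m)=\rho(Q_m)/r(Q_m)$ are bounded for large $m$. So $\E_{Q_m}|X|$ is bounded, the sequence is tight on $\R^2$, and $Q$ lives on $\R^2$. Pass to a subsequence with $\mu(Q_m)\to\bar\mu\ge0$. By Fatou's lemma and uniform integrability, $Q$ satisfies both moment constraints, $\mu(Q)\le\bar\mu$, and $\rho(Q)=\lim\rho(Q_m)\ge r^*\bar\mu$. This proves the first inequality.

Choose $y>0$ with $\psi(y)\le M_R$. Let $P$ be the point mass at $(x,y)$, where
\[
x=\frac{1-t}{t}\big(\bar\mu-\mu(Q)\big)+\frac{y}{2r^*}>0 .
\]
Then $Q'$ satisfies both moment constraints. Also, $\mu(Q')=(1-t)\bar\mu+ty/(2r^*)>0$, and $\rho(Q')\ge(1-t)r^*\bar\mu+ty>r^*\mu(Q')$.

\paragraph{(F2).}
The limit $Q$ lives on the same rectangle and satisfies $\rho(Q)\ge r^*\mu(Q)\ge0$. Let $P$ be the point mass at $(x,M_R)$, where $0<x<\min\{M_X,M_R/r^*\}$.

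\paragraph{(F3).}
The mean vectors of $Q_m$ are bounded, since otherwise Chebyshev's inequality would give $Q=\delta_\infty$. So the second moments are bounded, $Q$ lives on $\R^2$, and the means converge to the mean $z$ of $Q$. With Fatou's lemma, this gives
\begin{equation}\label{eq:limit}
\rho(Q)\ge r^*\mu(Q)\ge0,\qquad \Cov(Q)\preceq\Sigma_k .
\end{equation}
This step also holds for singular $\Sigma_k$. For $\Sigma_k\succ0$, choose $v=\eta(1,2r^*)$ with $\eta>0$ so small that $vv^\top\preceq\Sigma_k$. Let $P=\mathcal N(z+v,\Sigma')$, where
\[
\Sigma'=\frac{\Sigma_k-(1-t)\Cov(Q)}{t}-(1-t)vv^\top\succeq\Sigma_k-vv^\top\succeq0 .
\]
Then $\Cov(Q')=(1-t)\Cov(Q)+t\Sigma'+t(1-t)vv^\top=\Sigma_k$. The mean of $Q'$ is $z+tv$, so $\mu(Q')>0$ and $r(Q')>r^*$.

\paragraph{(F4).}
As above, $Q=\mathcal N(z,\Sigma_k)$ and \eqref{eq:limit} holds. The laws $\mathcal N(z+\eta(1,2r^*),\Sigma_k)$ are feasible for $D_k$. Their divergences from $\nu_k$ tend to $\KL(\nu_k\|Q)$ as $\eta\downarrow0$.\qed

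\begin{remark}
Theorem~\ref{thm:exact} also holds for the subfamily of (F3) used by Cayci et al.\ (2020a). A known constraint $\mu(Q)\ge\mu_0$ passes to the limit and is preserved by the perturbation above. Requiring a finite $(2+\gamma)$-th moment, which $\nu_k$ then has, does not change $D_k$. To see this, take a feasible $Q$ with finite divergence. Keep the measure $\min\{Q,L\nu_k\}$, and replace the remainder by a Gaussian with the same mass, mean and covariance. The result is feasible and has the required moment. Its divergence is at most $\int\max\{\log\frac{d\nu_k}{dQ},-\log L\}\,d\nu_k$, which tends to $\KL(\nu_k\|Q)$ as $L\to\infty$. Shrinking a family can only increase $\uD_k$, so $\uD_k=D_k$ still holds.
\end{remark}

\section{Proof of Corollary~\ref{cor:var}}\label{app:var}
We use the integral representation of relative entropy from Nishiyama and Sason (2020). Let $Q\in\cL_k\setminus\{\delta_\infty\}$ and $Y=R-r^*X$. By \eqref{eq:limit}, $Y$ has variance at most $\sigma_k^2$ under both $Q$ and $\nu_k$, and $\delta=\E_QY-\E_{\nu_k}Y\ge d_k$.

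Let $u_0$ and $u_1$ be densities of $\nu_k$ and $Q$ with respect to a common measure, and put $u_\lambda=(1-\lambda)u_0+\lambda u_1$. Direct integration gives
\[
\int_0^1\frac{\lambda(u_1-u_0)^2}{u_\lambda}\,d\lambda=u_1-u_0+u_0\log\frac{u_0}{u_1}.
\]
Under $u_\lambda$, the variance of $Y$ is at most $\sigma_k^2+\lambda(1-\lambda)\delta^2$. By the Cauchy--Schwarz inequality, $\delta^2\le\Var_{u_\lambda}(Y)\int(u_1-u_0)^2/u_\lambda$. Hence
\[
\KL(\nu_k\|Q)\ge\int_0^1\frac{\lambda\,d\lambda}{\sigma_k^2/d_k^2+\lambda(1-\lambda)}\ge\frac{1}{2\sigma_k^2/d_k^2+1/3}.
\]
The last step is Jensen's inequality for the density $2\lambda$, under which $\lambda(1-\lambda)$ has mean $1/6$. So $d_k/\uD_k\le2\sigma_k^2/d_k+d_k/3$. Finite variances give $H(B)=O(1)$, and Theorem~\ref{thm:ub} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Write $T_i=T_i(N)$. Fix a suboptimal arm $k$ and a law $Q\in\cP_k$ with $r(Q)>r^*$ and $\KL(\nu_k\|Q)<\infty$. If no such law exists, then $D_k=\infty$ and arm $k$ contributes nothing. Let $\bP'$ and $\E'$ refer to the instance in which $Q$ replaces $\nu_k$.

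In that instance, arm $k$ is the unique optimal arm. Consistency and Proposition~\ref{prop:dec} with $\epsilon=1/2$ give $\sum_{i\ne k}\E'T_i\le B^{o(1)}$. Let $t=\lceil\log^2B\rceil$ and $E=\{T_k\le t\}$. On $E$,
\[
B<S_N\le\sum_{n\le N:\,I_n\ne k}X_n^++\sum_{s\le t}X_{s,k}^+ .
\]
Markov's inequality and Wald's identity therefore give
\[
\bP'(E)\le\frac{\max_i\E'X_{1,i}^+}{B}\Big(t+\sum_{i\ne k}\E'T_i\Big)\le B^{-1+o(1)} .
\]
The chain rule and the data-processing inequality for relative entropy give
\[
\E[T_k]\,\KL(\nu_k\|Q)\ge\bP(E)\log\frac1{\bP'(E)}-\log2 .
\]
For a fixed horizon, this is the standard inequality in Garivier et al.\ (2019). Here we apply it to the history stopped at $N\wedge n$ and the event $E\cap\{N\le n\}$, and let $n\to\infty$.

Since $\bP(E)\ge1-\E[T_k]/t$ and $\log(B)/t\to0$, we obtain
\[
\E[T_k]\big(\KL(\nu_k\|Q)+o(1)\big)\ge(1-o(1))\log B .
\]
Optimizing over $Q$ gives $\liminf_{B\to\infty}\E[T_k]/\log B\ge1/D_k$. On a tame instance, Proposition~\ref{prop:dec} gives $\Reg_\pi(B)\ge(1-\epsilon)G_\pi(B)-o(\log B)$. Sum over $k$ and let $\epsilon\downarrow0$.\qed

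\section{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

\paragraph{The instances.}
Let $\delta=\min\{1,M-\varphi(1)\}/2$ and $x_0=1$. Choose numbers $x_j\ge9$ recursively, and put $y_j=\lfloor(x_j-1)/2\rfloor$ and $p_j=j\,g(x_j)/y_j^2$. We require
\begin{equation}\label{eq:scales}
y_j\ge x_{j-1},\qquad g(x_j)\ge x_{j-1},\qquad p_j\varphi(x_j)\le\delta2^{-j}/x_{j-1}.
\end{equation}
This is possible because $y_j\ge x_j/3$, $g\to\infty$ and $\liminf g(x)\varphi(x)/x^2=0$.

For $\xi\in\{1,2\}^{\mathbb N}$, define the cost laws as follows. At each scale $j\ge1$:
\begin{itemize}
\item arm $\xi_j$ has cost $1+2y_j$ with probability $p_j$;
\item the other arm has cost $1+y_j$ with probability $2p_j$.
\end{itemize}
The remaining mass is placed at cost $1$, which is possible since $\sum_j2p_j\le1$. All rewards equal $1$. For every $\xi$, both arms have mean cost $\mu=1+2\sum_jp_jy_j<\infty$, and $\E\varphi(X)\le\varphi(1)+2\delta\le M$.

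Fix $j$, and put $B=y_j$ and $p=p_j$. All asymptotic notation below refers to $j\to\infty$, uniformly in $\xi$ and in the policy. We have $N\le B+1\le x_j$, $pB\to0$ and $pB^2=j\,g(x_j)\to\infty$. With $b_n=B-S_n$, define
\[
W_k=\E\sum_{n=1}^Nb_{n-1}\mathbb I\{I_n=k\},
\]
and let $W^-(\xi)$ be the value of $W_k$ for the arm $k\ne\xi_j$.

\paragraph{The sum $W_1+W_2$ is nearly the same for all policies.}
For $b,x\ge0$,
\[
0\le2bx-\big[b^2-((b-x)^+)^2\big]\le\min\{x^2,2bx\}.
\]
Apply this with $b=b_{n-1}$ and $x=X_n$, and sum over $n\le N$. The bracketed terms sum to $B^2$. Hence
\[
0\le2\mu(W_1+W_2)-B^2\le(B+1)\Big(1+\sum_i2p_i\min\{x_i^2,2Bx_i\}\Big).
\]
Since $\sum_ip_ix_i<\infty$, dominated convergence shows that the right side is $o(B^2)$. Thus
\begin{equation}\label{eq:W}
W_1+W_2=\frac{B^2}{2\mu}+o(B^2).
\end{equation}

\paragraph{The value of a policy.}
Here $V_\pi(B)=\E N$, and Wald's identity gives
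\[
\mu\,\E N-B=\E\sum_{n=1}^N(X_n-b_{n-1})^+ .
\]
Only the last term of this sum is nonzero. We split the expectation by the scale of $X_n$.
\begin{itemize}
\item Cost $1$ and the scales below $j$ contribute at most $x_{j-1}\le g(x_j)=pB^2/j$.
\item The scales above $j$ contribute at most $(B+1)\sum_{i>j}2p_ix_i\le1$, by \eqref{eq:scales}.
\item At remaining budget $b\in[0,B]$, scale $j$ contributes $p(2B+1-b)$ for a pull of arm $\xi_j$. It contributes $2p(B+1-b)$ for a pull of the other arm.
\end{itemize}
Since $p\,\E N=o(pB^2)$, we obtain
\[
\mu\,\E N-B=2pB\,\E N-p(W_1+W_2)-pW^-(\xi)+o(pB^2).
\]
The right side is $O(pB^2)=o(B)$, so $\E N=B/\mu+o(B)$. Substituting this and \eqref{eq:W} into the right side gives
\[
\mu V_\pi(B)=B+\frac{3pB^2}{2\mu}-pW^-(\xi)+o(pB^2).
\]
The policy that always pulls arm $\xi_j$ has $W^-(\xi)=0$. Comparing with it gives
\begin{equation}\label{eq:tiereg}
\Reg_\pi(B)\ge pW^-(\xi)/\mu-o(pB^2).
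\end{equation}

\paragraph{The learner cannot identify $\xi_j$.}
Let $\xi'$ be $\xi$ with coordinate $j$ flipped. This changes each arm's law by $2p$ in total variation. By coupling, the law of the first $B+1$ epochs under $\pi$ changes by at most $2p(B+1)=o(1)$. The variable defining $W_k$ lies in $[0,B(B+1)]$, so $W_k$ changes by $o(B^2)$. With \eqref{eq:W}, this gives
\[
W^-(\xi)+W^-(\xi')=\frac{B^2}{2\mu}+o(B^2).
\]
Let $E_j=\{\xi:W^-(\xi)\ge B^2/(5\mu)\}$. This set is measurable, because the same coupling shows that $W^-$ is continuous in $\xi$. For large $j$, it contains at least one member of every pair $\{\xi,\xi'\}$. So it has probability at least $1/2$ when the coordinates of $\xi$ are independent and uniform.

By the reverse Fatou lemma, some $\xi$ lies in infinitely many $E_j$. For this fixed instance and those $j$, inequality \eqref{eq:tiereg} and $g(x_j)\ge g(y_j)$ give
\[
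\frac{\Reg_\pi(y_j)}{g(y_j)}\ge j\Big(\frac1{5\mu^2}-o(1)\Big)\longrightarrow\infty .
\]
This completes the proof.\qed

\end{document}
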